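# Uncapacitated assortment optimization under Markov chain choice with known substitution features: regret independent of the number of products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dynamic assortment optimization without a capacity constraint when customers follow an unknown Markov chain choice model and only their final choices are observed. We assume that a customer who finds a product missing leaves with probability at least a known constant $p_0$, and that her substitution probabilities are linear in $d$ known features of the missing product. With $N$ products, the model still has of the order of $Nd$ unknown parameters. We give a polynomial-time policy whose regret after $T$ periods is $O(p_0^{-7/2}d\sqrt T\log^{9/2}T)$, uniformly in $N$. The multinomial logit model is an instance with $d=1$. For every feature space that contains this instance, we show that the rate $d\sqrt T$ cannot be improved for worst-case revenues when $T\ge d^4$. If substitution is instead Lipschitz in a known metric on the products, we determine the minimax regret for worst-case revenues, for every metric and horizon, up to factors polynomial in $\log T$ and $1/p_0$. Some such knowledge is needed: with a single but unknown feature, the worst-case regret is linear in $T$ once $N\ge\sqrt T$.

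**KEYWORDS**

assortment optimization, incomplete information, Markov chain choice model, minimax regret, optimal stopping

## 1 | INTRODUCTION

A seller with a large catalog may have more products than customers, and then has no hope of estimating demand product by product. Under the multinomial logit (MNL) model this does not prevent her from learning a near-optimal assortment. Without a capacity constraint, the optimal assortment consists of all products whose revenue exceeds a threshold, and that one number can be learned directly. Chen et al. (2021) do so by trisection, and Peeters and den Boer (2022) by stochastic approximation. Both obtain regret $O(\sqrt T)$ with no dependence on the number of products $N$.

The MNL model, however, requires that a customer's second choice does not depend on her first. It cannot express that someone who misses a running shoe will look for another running shoe. This raises the question of whether regret independent of $N$ is peculiar to the MNL model and, if it is not, what takes the place of $N$.

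We answer this question within the Markov chain choice model of Blanchet et al. (2016), in which customers move from product to product until they find one on offer or leave. The MNL model is the case in which all rows of the transition matrix are equal. We show that the cost of learning is governed by how much these rows can differ, measured by a linear dimension or by a covering number. The first-choice probabilities and the individual transition probabilities never have to be learned.

### 1.1 | Literature review

Under a capacity constraint, the minimax regret for the MNL model is of order $\sqrt{NT}$ up to logarithms (Agrawal et al., 2019; Chen & Wang, 2018), so we consider the uncapacitated problem only. For that problem, Peeters and den Boer (2022) assume a known lower bound on the no-purchase probability, while Chen et al. (2021) do not. Bounds independent of $N$ are also known for MNL utilities that are linear in product features (Chen et al., 2020). There, a low-dimensional parameter determines all choice probabilities. In our setting it does not.

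For a known Markov chain, the uncapacitated problem is an optimal stopping problem (Blanchet et al., 2016; Feldman & Topaloglu, 2017). Désir et al. (2020) solve it by repeatedly adding the product with the largest externality-adjusted revenue, and our policy builds on that idea. Désir et al. (2022) exploit low rank computationally, and Gupta and Hsu (2020) study identification from exact choice probabilities. For an unknown chain, Gallego and Lu (2021) learn through revenue comparisons within a greedy search, and Li et al. (2025) analyze an explore-then-commit policy for the constrained problem. Both approaches examine products individually. We are not aware of an earlier regret bound for this model that allows product-dependent substitution and is independent of $N$.

Our linearity assumption is that of linear Markov decision processes (Jin et al., 2020). Linear approximations in optimal stopping were studied by Tsitsiklis and Van Roy (1999). In those works the learner sees the transitions. Our seller sees neither the customer's first choice nor any step of her search.

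Our estimator combines several known tools: the fixed-point iteration for Lewis weights (Cohen & Peng, 2015), simultaneous random perturbation (Spall, 1992), and polynomial interpolation in an inclusion probability, which Cortez et al. (2022) use for experiments with interference. Our lower bounds adapt the hypercube argument familiar from linear bandits (see Lattimore & Szepesvári, 2020, chapter 24).

### 1.2 | Contributions and outline

Our upper bounds assume a known lower bound $p_0$ on the probability of leaving after each unsuccessful attempt. For the MNL model this is the assumption of Peeters and den Boer (2022). Our lower bounds are for worst-case revenues. Suppressing factors polynomial in $\log T$ and $1/p_0$, we prove the following.

- If substitution is linear in $d$ known features, then regret $d\sqrt T$ is attainable for all $N$ and $T$. The number of products appears neither in a logarithm nor in a lower-order term (Theorem 1).
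- The same policy, run with $d$ product categories as features, tolerates misspecification. If the rows of the transition matrix differ by at most $\zeta$ within categories, then its regret is $d\sqrt T+\zeta T$ (Theorem 2).
- The first rate is optimal for every feature space containing the constants, when $T\ge d^4$. The second, optimized over the categories, is optimal for every Lipschitz class and every $T$ (Theorem 3).

Section 2 describes the model. Section 3 presents the policy and the bounds, and Section 4 discusses their limitations. The proofs are in the appendices.

## 2 | MODEL

There are $N$ products, indexed by $[N]$, with known revenues $w_i\in[0,1]$. State $0$ stands for leaving without a purchase. Every vector indexed by $[N]$ is extended by the value zero at state $0$.

A customer's search is a Markov chain $X_0,X_1,\dots$ on $[N]\cup\{0\}$ in which $0$ is absorbing. Her first choice $X_0$ has distribution $\lambda$. From product $i$ she moves to product $j$ with probability $P_{ij}$, and to $0$ with probability $P_{i0}=1-\sum_{j\in[N]}P_{ij}$. We write $P$ for the $N\times N$ matrix $(P_{ij})_{i,j\in[N]}$, and we allow self-transitions. When offered $S\subseteq[N]$, she chooses the first state $Y(S)$ of $S\cup\{0\}$ that she visits. Put
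$$r(S):=\mathbb E[w_{Y(S)}],\qquad \varrho^*:=\max_{S\subseteq[N]}r(S).$$

The seller knows the horizon $T$, but not $\lambda$ or $P$. In period $t$ she offers an assortment $S_t$ to a new, independent customer and observes only the choice $Y_t$. A policy $\pi$ selects $S_t$, possibly at random, from past observations. Its regret is
$$\Delta_\pi(T,\lambda,P):=T\varrho^*-\sum_{t=1}^T\mathbb E[r(S_t)].$$
We place no restriction on $\lambda$. The following assumption holds throughout.

**Assumption 1** $P_{i0}\ge p_0$ for all $i\in[N]$, where $p_0\in(0,1/2]$ is known.

We consider two alternative kinds of knowledge about substitution.

**Assumption 2** (linear substitution) The columns of $P$ lie in a known subspace $\mathcal L\subseteq\mathbb R^N$ of dimension $d\ge1$.

Equivalently, $P_{ij}=\phi_i^\top\nu_j$ with known features $\phi_i\in\mathbb R^d$ and unknown $\nu_j\in\mathbb R^d$. Here are three examples.

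- The MNL model with weights $v_j$ has $\lambda_j=P_{ij}=v_j/(1+\sum_kv_k)$. Then $\mathcal L$ consists of the constant vectors and $d=1$.
- The products are divided into $d$ categories, and substitution depends on the missing product only through its category. Then $\mathcal L$ is spanned by the category indicators, and we call it a *category space*.
- Product $i$ serves $d$ needs in known proportions $\phi_i$. A customer who misses it draws one of these needs, and then draws her next choice from an unknown distribution attached to that need.

We choose the basis of $\mathcal L$ so that every $\phi_i$ lies in $[-2,2]^d$ and $d$ of the $\phi_i$ are the standard unit vectors. Such a basis, an approximate barycentric spanner, can be found in polynomial time (Awerbuch & Kleinberg, 2008). For a category space we use the indicators. Under Assumption 2, it follows that
$$\text{for every }g\in[0,1]^N\text{ there is a }\theta\in[0,1]^d\text{ with }(Pg)_i=\phi_i^\top\theta\text{ for all }i.\tag{1}$$

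For the second kind of knowledge, let $\mathrm{TV}(i,j):=\frac12\sum_{k=0}^N|P_{ik}-P_{jk}|$.

**Assumption 3** (Lipschitz substitution) $\mathrm{TV}(i,j)\le D(i,j)$ for all $i,j\in[N]$, where $D$ is a known pseudometric with values in $[0,1]$.

Let $d(\zeta)$ be the smallest number of sets of $D$-diameter at most $\zeta$ that partition $[N]$, and put
$$\mathcal R_D(T):=\min_{0\le\zeta\le1}\big\{d(\zeta)\sqrt T+\zeta T\big\}.$$

## 3 | ASSORTMENT OPTIMIZATION

For $B\subseteq[N]$ and a vector $u$, define
$$(H_Bu)_i:=\mathbb E[u_{Y(B)}\mid X_0=i],\qquad b_i^B:=\mathbb P\big(Y(B\cup\{i\})=i\big)\quad(i\notin B).$$
The vector $H_Bu$ equals $u$ on $B$ and satisfies $H_Bu=PH_Bu$ outside $B$. Writing $\lambda f:=\sum_i\lambda_if_i$, we have $r(S)=\lambda H_Sw$.

Let $g^*$ be the unique solution of $g^*=\max\{w,Pg^*\}$, and let $S^*:=\{i:w_i\ge(Pg^*)_i\}$. By standard optimal stopping theory (see Blanchet et al., 2016),
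$$g^*=H_{S^*}w\qquad\text{and}\qquad\varrho^*=\lambda g^*.$$
By (1), the optimal assortment is therefore $\{i:w_i\ge\phi_i^\top\theta^*\}$ for some $\theta^*\in[0,1]^d$. The single MNL threshold has become a $d$-dimensional one.

This threshold is harder to learn, because offered products hide other products. Suppose that every customer starts at product 1, with $w_1=1/4$. If it is missing, she moves with probability $1/2$ to product 2, with $w_2=1$, and there are no other transitions between products. No single addition or removal improves $\{1\}$, yet $\{2\}$ earns twice as much.

### 3.1 | A policy for incomplete information

The policy grows a base set $B$, whose products carry virtual revenues $u_i\ge w_i$. To decide on a set of candidates $U\subseteq[N]\setminus B$, it needs confidence intervals for their continuation values $(H_Bu)_i$. We first describe how these are obtained.

Let $K:=\lceil4\log_2T\rceil$ and $q_l:=\frac{p_0}{8}(1-\cos(l\pi/K))$ for $l=0,\dots,K$. Let $c_0,\dots,c_K$ be the numbers such that $x'(0)=\sum_lc_lx(q_l)$ for every polynomial $x$ of degree at most $K$. Put $\Lambda:=\sum_l|c_l|$.

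A *probe* in direction $a\in[0,1]^U$ uses one customer. Draw an index $l$ with probability $|c_l|/\Lambda$. Offer $B$ together with a random subset of $U$ that contains each $j$ independently with probability $q_la_j$. Record the choice $Y$ and the weight $\chi:=\Lambda\operatorname{sign}(c_l)$.

Below, $\|x\|_{W^{-1}}:=(x^\top W^{-1}x)^{1/2}$. Quotients involving a zero feature vector are read as zero.

> **Estimator EST$(B,u,U,\varepsilon)$**
>
> 1. *Initialization.* Put $\eta:=\varepsilon/(1536d)$, $\mu:=\eta^2/d$, $n:=\lceil256K\Lambda^2/\eta^2\rceil$, $\Gamma:=\sqrt{2K}$ and $W_0:=\mu I$.
>
> 2. *Scaling.* For $l=0,\dots,K$, make $n$ new probes in direction $a\equiv1$ and put
> $$W_{l+1}:=\mu I+\frac1n\sum_{t:\,Y_t\in U}\chi_t\,\frac{\phi_{Y_t}\phi_{Y_t}^\top}{\|\phi_{Y_t}\|_{W_l^{-1}}}.$$
> If this matrix is not positive definite, replace it by $\mu I$. Finally, put $W:=W_K$, $\widehat W:=W_{K+1}$ and $f_j:=W^{-1/2}\phi_j/\|\phi_j\|_{W^{-1}}$.
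>
> 3. *Measurement.* Make $Kn$ new probes. For each, draw $\xi_t$ uniformly from $\{-1,1\}^d$, and let $a_j$ be $\frac12+\xi_t^\top f_j/(2\Gamma)$ clipped to $[0,1]$. Put
> $$\hat z:=-\frac{2\Gamma}{Kn}\sum_{t:\,Y_t\in B}\chi_tu_{Y_t}\xi_t,\qquad\hat\theta:=\widehat W^{-1}W^{1/2}\hat z.$$
>
> 4. *Output.* For $i\in U$, return the interval $[\underline g_i,\overline g_i]$ whose endpoints are $\phi_i^\top\hat\theta\pm48\eta\|\phi_i\|_{W^{-1}}$, clipped to $[0,1]$.

The length of a call is deterministic. It lies between $Q/\varepsilon^2$ and $2Q/\varepsilon^2$, where
$$Q:=256\cdot1536^2K(2K+1)\Lambda^2d^2.$$

The policy runs in phases $k$, each divided into rounds $m$, each divided into stages $s$. Put
$$\varepsilon_s:=2^{-s},\qquad\tau_m:=(1-p_0/2)^m,\qquad M:=\lceil2p_0^{-1}\log T\rceil,$$
so that $\tau_M\le1/T$.

> **Descending threshold policy DTP**
>
> Put $C_0:=\emptyset$. Run the following phases $k=1,2,\dots$ until $T$ periods have passed.
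>
> 1. *Initialization.* Put $B_0:=C_{k-1}$ and $u:=w$.
>
> 2. *Rounds.* For $m=0,\dots,M-1$:
>
>    (a) Put $U:=[N]\setminus B_m$. For $s=1,\dots,k$, call EST$(B_m,u,U,\varepsilon_s)$, and then delete from $U$ every $i$ with $w_i\le\underline g_i+\tau_{m+1}$.
>
>    (b) Let $A_m$ be what remains of $U$, and put $B_{m+1}:=B_m\cup A_m$. Using the intervals from stage $k$, put
>    $$u_i:=\max\big\{w_i,\ \min\{1,\ \overline g_i+(1-p_0)\tau_m\}\big\},\qquad i\in A_m.$$
>
> 3. *Certification.* Put $C_k:=\{i\in B_M:u_i=w_i\}$.

If the intervals are correct, then $u_i$ is an upper bound on $g_i^*$ for every product in the base set. Such a product with $u_i=w_i$ therefore belongs to $S^*$, and it is kept permanently. The other products are included for the current phase only.

### 3.2 | Regret upper bound

Our main result is the following. Throughout, $\bar C$ denotes a universal constant.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\pi$ be DTP. For all $N$, $w$, $\lambda$ and $T\ge2$,*
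$$\Delta_\pi(T,\lambda,P)\le\bar C\,p_0^{-7/2}\,d\sqrt T\,(\log T)^{9/2}.$$

With category features, Assumption 2 need not hold exactly.

**Theorem 2** *Let Assumption 1 hold. Let $\pi$ be DTP, run with the indicators of any partition of $[N]$ into $d$ categories. Let $\zeta$ be the largest value of $\mathrm{TV}(i,j)$ within a category, which the seller need not know. For all $w$, $\lambda$ and $T\ge2$,*
$$\Delta_\pi(T,\lambda,P)\le\bar C\Big(p_0^{-7/2}d\sqrt T(\log T)^{9/2}+p_0^{-1}\zeta T(\log T)^2\Big).$$
*In particular, under Assumptions 1 and 3, a partition attaining $\mathcal R_D(T)$ gives regret $O\big(p_0^{-7/2}\mathcal R_D(T)(\log T)^{9/2}\big)$.*

The proofs have three steps. The first shows that a probe measures the sum of the separate effects of all candidates, even though they are offered together.

**Lemma 1** *We have $\Lambda=8K^2/p_0$. Let $\beta:=2\Lambda2^{-K}$, $u\in[0,1]^N$ and $g:=H_Bu$. A probe in direction $a$ satisfies*
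$$\sum_{j\in U}\Big|\mathbb E[\chi\mathbf 1\{Y=j\}]-a_jb_j^B\Big|\le\beta,\qquad\Big|\mathbb E[\chi u_Y\mathbf 1\{Y\in B\}]+\sum_{j\in U}a_jb_j^Bg_j\Big|\le\beta.$$

The second step shows that the intervals are short on average, and that each one is likely to be correct.

**Lemma 2** *Consider the setting of Theorem 1, with $\zeta:=0$, or that of Theorem 2. Consider a call EST$(B,u,U,\varepsilon)$ with $u\in[0,1]^N$, $\varepsilon\le1$ and length at most $T$. Let $g:=H_Bu$. With probability at least $1-T^{-3}$,*
$$\sum_{i\in U}b_i^B(\overline g_i-\underline g_i)\le\varepsilon.\tag{2}$$
*For each $i\in U$, with probability at least $1-T^{-3}$, we have $\underline g_i-\zeta\le g_i\le\overline g_i+\zeta$.*

A union bound over products would introduce a dependence on $N$. We therefore allow some intervals to be wrong. The third step is deterministic, and shows that errors matter only to the extent that customers encounter them.

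**Lemma 3** *Let $h\ge0$ satisfy $Ph\le h$. Suppose that every completed call of DTP satisfies (2) and*
$$\underline g_i-h_i\le(H_Bu)_i\le\overline g_i+h_i\qquad\text{for all }i\in U.\tag{3}$$
*Then every assortment $S$ offered in stage $s$ of a round of phase $k$ satisfies*
$$\varrho^*-r(S)\le\frac{7M}{p_0}\,\varepsilon_s+\frac1T+5kM\,\lambda h.$$

The theorems follow by taking $h_i$ to be $\zeta$ plus the probability that a search started at $i$ visits a product whose interval failed.

**Remark 1** DTP uses only $d\times d$ linear algebra and passes through the product list, so it runs in time polynomial in $N$ and $T$. If $T$ is unknown, restarting with doubling horizons gives the bounds displayed in Theorems 1 and 2 with a larger constant.

### 3.3 | Regret lower bound

For a class $\mathcal P$ of transition matrices, let $\Delta_\pi(T,\mathcal P)$ be the supremum of the regret over all $\lambda$ and all $P\in\mathcal P$. Let $\mathcal P_{\mathcal L}$ be the class defined by Assumptions 1 and 2, and $\mathcal P_D$ the class defined by Assumptions 1 and 3.

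**Theorem 3** *Let $N\ge2$ and $w=(\frac14,\dots,\frac14,1)$. The following hold for every policy $\pi$ and every $T\in\mathbb N$.*

*(a) If $\mathcal L$ has dimension $d$ and contains the constant vectors, then*
$$\Delta_\pi(T,\mathcal P_{\mathcal L})\ge\tfrac1{64}\min\{d\sqrt T,\ T/d\}.$$
*If $\mathcal L$ is a category space, then $T/d$ can be replaced by $T$.*

*(b) For every $D$, we have $\Delta_\pi(T,\mathcal P_D)\ge\frac1{128}\mathcal R_D(T)$.*

Both parts follow from the next lemma, which allows general revenues.

**Lemma 4** *Let $\ell,j_1,\dots,j_n$ be distinct products, with $n\ge1$ and $w_\ell>0$, and let $\delta>0$. Suppose that for all $\gamma\in(0,\delta]$ and $\alpha\in\{-1,1\}^n$, the class $\mathcal P$ contains a matrix that vanishes outside column $\ell$ and has $P_{j_k\ell}=w_{j_k}/w_\ell+\gamma\alpha_k$ for all $k$. Then every policy satisfies*
$$\Delta_\pi(T,\mathcal P)\ge\frac{w_\ell}8\min\Big\{\delta T,\ \frac{n\sqrt T}4\Big\}.$$

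Up to factors polynomial in $\log T$ and $1/p_0$, the minimax regret for worst-case revenues is thus as follows.

| Knowledge about substitution | Minimax regret | Range |
|---|---|---|
| $d$ features, spanning the constants | $d\sqrt T$ | $T\ge d^4$ |
| $d$ categories | $\min\{d\sqrt T,T\}$ | all $T$ |
| Lipschitz in $D$ | $\mathcal R_D(T)$ | all $T$ |

For example, suppose that products have attributes in $[0,1]^k$, with $k$ fixed, and that $D$ is the sup-distance. Then $d(\zeta)\le\lceil1/\zeta\rceil^k$, so $\mathcal R_D(T)=O(T^{(2k+1)/(2k+2)})$ for any number of products. This order is attained when the products form a sufficiently fine grid.

**Remark 2** The equal revenues in Theorem 3 are a convenience. For a category space and any $w$, Lemma 4 applies with $\ell$ a product of highest revenue, and $n$ the number of categories containing a product $j$ with $\delta\le w_j/w_\ell\le1-p_0-\delta$.

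**Remark 3** Low rank alone does not help. The matrices in Lemma 4 have rank at most one. Taking every product as its own category shows that the worst-case regret is at least $T/64$ when $N\ge\sqrt T$, even if the seller knows that $P$ has rank at most one. The MNL model admits regret independent of $N$ because its column space is both one-dimensional and known.

## 4 | DISCUSSION

Regret independent of the number of products extends well beyond the MNL model, and in the classes studied here its size is set by the seller's knowledge of substitution. Our results concern rates. The constants in DTP are large, we have not optimized them, and we make no claim about its numerical performance.

Two gaps remain. For general features, our bounds need not match when $T<d^4$. Also, our upper bounds are polynomial in $1/p_0$, whereas Chen et al. (2021) need no such factor for the MNL model. We do not know whether it can be removed in our setting.

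## APPENDIX A: PROOFS OF THE RESULTS IN SECTION 3.2

Let $\sigma:=\min\{k:X_k=0\}$. By Assumption 1, $\sigma$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with parameter $p_0$. We use three elementary facts.

- **(H1)** The operator $H_S$ is linear and monotone, depends only on the entries in $S$, and satisfies $H_S\mathbf 1\le\mathbf 1$. If $B\subseteq S$, then $H_SH_B=H_B$, by the strong Markov property.
- **(H2)** If $Pf\le f$ outside $S$, then $H_Sf\le f$, by optional stopping. The same holds with both inequalities reversed.
- **(H3)** If $B\subseteq S$ and $i\in[N]\setminus B$, then $\mathbb P(Y(S)=i)\le b_i^B$. Moreover, $\sum_{i\notin B}b_i^B\le\mathbb E\sigma\le1/p_0$.

### Proof of Lemma 1

Lagrange interpolation gives $c_0=-\sum_{k\ge1}1/q_k$ and, for $l\ge1$,
$$c_l=\frac1{q_l}\prod_{k\ne0,l}\frac{q_k}{q_k-q_l}.$$
Hence $c_l$ has sign $(-1)^{l-1}$ for all $l$. The Chebyshev polynomial of degree $K$, evaluated at $1-8q/p_0$, takes the value $(-1)^l$ at $q=q_l$ and has derivative $-8K^2/p_0$ at $q=0$. Therefore $\Lambda=8K^2/p_0$.

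Let $x_i(q)$ be the probability of choice $i$ when $B$ is offered and each $j\in U$ is added independently with probability $qa_j$. Condition on the customer's path. Let $j_1,\dots,j_\kappa$ be the distinct products of $U$ that she visits before $B\cup\{0\}$, in order of first visit, so that $\kappa\le\sigma$. She chooses $j_m$ with probability $qa_{j_m}\prod_{m'<m}(1-qa_{j_{m'}})$, and she chooses $Y(B)$ with probability $\prod_m(1-qa_{j_m})$.

It follows that each $x_i$ is a polynomial, say $x_i(q)=\sum_kx_{ik}q^k$. We have $x_j'(0)=a_jb_j^B$ for $j\in U$. By the strong Markov property,
$$\sum_{i\in B}u_ix_i'(0)=-\mathbb E\Big[u_{Y(B)}\sum_ma_{j_m}\Big]=-\sum_{j\in U}a_jb_j^Bg_j.$$

Replacing the minus signs in the products by plus signs, and summing over all outcomes, gives
$$\sum_{i,k}|x_{ik}|\Big(\frac{p_0}2\Big)^k\le2\,\mathbb E\Big(1+\frac{p_0}2\Big)^\sigma\le\frac{2p_0(1+p_0/2)}{1-(1-p_0)(1+p_0/2)}\le4.$$
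Since $q_l\le p_0/4$, this yields $\sum_i\sum_{k>K}|x_{ik}|q_l^k\le2\cdot2^{-K}$ for every $l$.

Finally, $\mathbb E[\chi\mathbf 1\{Y=i\}]=\sum_lc_lx_i(q_l)$, and the interpolation formula is exact on the terms of degree at most $K$. Hence
$$\sum_i\big|\mathbb E[\chi\mathbf 1\{Y=i\}]-x_i'(0)\big|\le\beta,$$
which implies both claims. □

### Proof of Lemma 2

Write $b_j:=b_j^B$. Since $n\le T$ and $d\le1/\eta$,
$$K\Lambda^2d/\eta\le K\Lambda^2/\eta^2\le T/256,\qquad e^{-K}\le2^{-K}\le T^{-4}.\tag{A1}$$
We also use $1/p_0\le\Lambda$ and $\|\phi_j\|\le2\sqrt d$.

*Step 1: the scaling matrices.* For positive definite $V$, define
$$\Psi(V):=\mu I+\sum_{j\in U}b_j\frac{\phi_j\phi_j^\top}{\|\phi_j\|_{V^{-1}}}.$$
Directly from the definition,
$$V\preceq cV'\text{ with }c\ge1\quad\Longrightarrow\quad\Psi(V)\preceq\sqrt c\,\Psi(V').\tag{A2}$$

Condition on $W_l$, and suppose that $W_l\preceq8\Psi(W_l)$. We claim that, with probability at least $1-2de^{-K}$,
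$$\tfrac12\Psi(W_l)\preceq W_{l+1}\preceq2\Psi(W_l).\tag{A3}$$
Write $\Psi:=\Psi(W_l)$. Put
$$F_j:=\frac{\Psi^{-1/2}\phi_j\phi_j^\top\Psi^{-1/2}}{\|\phi_j\|_{W_l^{-1}}}\quad(j\in U),$$
and $F_j:=0$ otherwise. Then $\sum_{j\in U}b_jF_j\preceq I$ and
$$\|F_j\|\le\sqrt8\,\|\phi_j\|_{\Psi^{-1}}\le2\sqrt{8d/\mu}\le6/\eta^2.$$
By (H3), the matrix $Z:=\chi F_Y$ satisfies $\mathbb EZ^2\preceq6\Lambda^2\eta^{-2}I$. Also, $\|Z-\mathbb EZ\|\le12\Lambda/\eta^2$.

We apply the matrix Bernstein inequality (Tropp, 2012, theorem 1.4). It states that independent, centered, symmetric $d\times d$ matrices $G_t$ with $\|G_t\|\le R$ and $\|\sum_t\mathbb EG_t^2\|\le v$ satisfy
$$\mathbb P\Big(\Big\|\sum_tG_t\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$
Taking $x=n/4$ shows that the average of $n$ copies of $Z$ is within $1/4$ of $\mathbb EZ$, except with probability at most $2d\exp(-n\eta^2/(224\Lambda^2))\le2de^{-K}$. By Lemma 1 and (A1), $\|\mathbb EZ-\sum_jb_jF_j\|\le6\beta/\eta^2\le1/4$. Together these give $\|\Psi^{-1/2}W_{l+1}\Psi^{-1/2}-I\|\le1/2$, which proves the claim.

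The condition $W_l\preceq8\Psi(W_l)$ holds for $l=0$. If this condition and (A3) hold for some $l$, then $W_l\preceq16W_{l+1}$. By (A2), we then have $W_{l+1}\preceq2\Psi(W_l)\preceq8\Psi(W_{l+1})$, so the condition holds for $l+1$.

Let $\mathcal E$ be the event that (A3) holds for all $l\le K$. By induction and (A1), it fails with probability at most $2d(K+1)e^{-K}\le T^{-3}/2$. On $\mathcal E$,
$$W\succeq\tfrac\mu2I\qquad\text{and}\qquad\widehat W\succeq\tfrac1{16}W.\tag{A4}$$

*Step 2: the widths.* Work on $\mathcal E$. Suppose that $\Psi(W_l)\preceq\kappa_lW_l$ with $\kappa_l\ge1$. Then $W_{l+1}\preceq2\kappa_lW_l$, and (A2) and (A3) give
$$\Psi(W_{l+1})\preceq\sqrt{2\kappa_l}\,\Psi(W_l)\preceq\sqrt{8\kappa_l}\,W_{l+1}.$$
We may thus take $\kappa_{l+1}=\sqrt{8\kappa_l}$. Since $\Psi(W_0)\preceq(1+2d/(\eta p_0))W_0$, (A1) allows $\kappa_0=2^K$. Then $\kappa_K=8(\kappa_0/8)^{2^{-K}}\le16$, and so
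$$\sum_{i\in U}b_i\|\phi_i\|_{W^{-1}}=\operatorname{tr}\big(W^{-1}(\Psi(W)-\mu I)\big)\le16d.$$
Interval $i$ has length at most $96\eta\|\phi_i\|_{W^{-1}}$. As $96\cdot16\,d\eta=\varepsilon$, this proves (2).

*Step 3: the target.* There is a $\theta\in[0,1]^d$, not depending on the probes, such that $\phi_j^\top\theta\in[0,1]$ and $|\phi_j^\top\theta-g_j|\le\zeta$ for all $j\in U$, and
$$z:=\sum_{j\in U}b_jg_jf_j=\sum_{j\in U}b_j(\phi_j^\top\theta)f_j.\tag{A5}$$
Under Assumption 2 this follows from (1), because $g=Pg$ on $U$.

For category features, all $W_l$ are diagonal, so $f_j$ is the unit vector of the category of $j$. Let $\theta_c$ be the $b$-weighted average of $g_j$ over the products of $U$ in category $c$. If their weights all vanish, use the unweighted average, and if there are no such products, use zero. Then (A5) holds. Moreover, $|g_i-g_j|=|(Pg)_i-(Pg)_j|\le\zeta$ for $i,j\in U$ in the same category, which gives the bound on $|\phi_j^\top\theta-g_j|$.

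*Step 4: coverage.* Put
$$\tilde z:=W^{-1/2}(\widehat W-\mu I)\theta,\qquad y_i:=W^{1/2}\widehat W^{-1}\phi_i.$$
Then
$$\phi_i^\top(\hat\theta-\theta)=y_i^\top\big(\hat z-\tilde z-\mu W^{-1/2}\theta\big).\tag{A6}$$
On $\mathcal E$, (A4) gives $\|y_i\|\le16\|\phi_i\|_{W^{-1}}$ and $\|\mu W^{-1/2}\theta\|\le\sqrt2\,\eta$.

On $\mathcal E$, the vector $\tilde z$ equals the average of $\chi\mathbf 1\{Y\in U\}(\phi_Y^\top\theta)f_Y$ over the last scaling batch. Given $W$, these $n$ vectors are independent and have norm at most $\Lambda$. By Lemma 1 and (A5), their mean is within $\beta$ of $z$. The expected distance between their average and their mean is at most $\Lambda/\sqrt n$. By the bounded differences inequality, outside an event of probability $e^{-K}$,
$$\|\tilde z-z\|\le\beta+\Lambda(1+\sqrt{2K})/\sqrt n\le\beta+\eta/4.$$

Now condition on the entire scaling step, which fixes $y_i$ and all $f_j$. Without clipping, we would have $2\Gamma\,\mathbb E[a_j\xi]=f_j$. By Hoeffding's inequality, $a_j$ is clipped with probability at most $2e^{-K}$, so clipping changes this vector by at most $2de^{-K}$ in norm. Lemma 1 and (H3) then give
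$$\|\mathbb E\hat z-z\|\le2\Gamma\sqrt d\,\beta+2de^{-K}/p_0.$$
By (A1), this bound plus $\beta$ is at most $10K\Lambda dT^{-4}\le\eta/2$.

For a fixed unit vector $y$, the variable $y^\top\hat z$ is an average of $Kn$ independent copies of a variable $G$ with $|G|\le2\Gamma\Lambda|y^\top\xi|$. Symmetrization gives, for all real $x$,
$$\mathbb Ee^{x(G-\mathbb EG)}\le\mathbb E\cosh(2xG)\le\mathbb E\cosh(4x\Gamma\Lambda\,y^\top\xi)\le e^{16K\Lambda^2x^2}.$$
Consequently,
$$\mathbb P\big(|y^\top(\hat z-\mathbb E\hat z)|>\eta/2\big)\le2\exp\big(-n\eta^2/(256\Lambda^2)\big)\le2e^{-K}.$$

Apply this in the direction of $y_i$, and insert all bounds into (A6). Outside an event of probability $T^{-3}/2+3e^{-K}\le T^{-3}$,
$$|\phi_i^\top(\hat\theta-\theta)|\le16\|\phi_i\|_{W^{-1}}\big(\sqrt2+\tfrac14+\tfrac12+\tfrac12\big)\eta\le48\eta\|\phi_i\|_{W^{-1}}.$$
The interval then contains $\phi_i^\top\theta$, which is within $\zeta$ of $g_i$. □

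### Proof of Lemma 3

Fix a phase $k$. The entries of $u$ on $B_m$ do not change during the rest of the phase, so we may write $g^m:=H_{B_m}u$ without ambiguity. For a completed round $m$ and $i\in A_m$, let $\omega_i$ be the length of the interval from stage $k$. By (2),
$$\sum_{i\in A_m}b_i^{B_m}\omega_i\le\varepsilon_k.\tag{A7}$$

*Step 1: one round.* Let $i\in A_m$. Since $w_i>\underline g_i+(1-p_0/2)\tau_m$,
$$\overline g_i+(1-p_0)\tau_m-w_i<\omega_i-p_0\tau_m/2.$$
Also, $u_i\ge\overline g_i$. With (3), these facts give
$$0\le u_i-w_i\le\omega_i,\qquad u_i-g_i^m\ge-h_i.\tag{A8}$$
If $u_i>w_i$, then necessarily $\tau_m<2\omega_i/p_0$, and therefore
$$u_i-g_i^m\le\omega_i+(1-p_0)\tau_m+h_i\le2\omega_i/p_0+h_i.\tag{A9}$$
By (H1), (A8) and (H2),
$$\delta^m:=g^{m+1}-g^m=H_{B_{m+1}}\big(\mathbf 1_{A_m}(u-g^m)\big)\ge-h.\tag{A10}$$

Next we show that
$$w\le g^m+\tau_m\mathbf 1+2h.\tag{A11}$$
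For $m=0$ this holds because $\tau_0=1$. Let $m\ge1$. On $B_m$ we have $w\le u=g^m$. A product $i\notin B_m$ was deleted in round $m-1$, so $w_i\le g_i^{m-1}+h_i+\tau_m$ by (3). Now (A10) gives (A11).

*Step 2: virtual revenues are upper bounds.* Put $\kappa_m:=2+(k-1)M+m$. We prove by induction, over all phases and rounds, that
$$g^*\le u+\kappa_mh\quad\text{on }B_m.\tag{A12}$$
At the start of the first phase, $B_0$ is empty and there is nothing to prove.

Suppose that (A12) holds. Since $g^*=w$ on $S^*$, (A11) and (A12) show that
$$g^*\le g^m+\tau_m\mathbf 1+\kappa_mh\tag{A13}$$
on $S:=S^*\cup B_m$. By (H1), $H_Sg^*=g^*$ and $H_Sg^m=g^m$. Applying $H_S$ and using (H2) therefore extends (A13) to all of $[N]$.

For $i\in A_m$ we have $(Pg^m)_i=g_i^m$. Applying $P$ to (A13), and using Assumption 1 and (3), gives
$$(Pg^*)_i\le g_i^m+(1-p_0)\tau_m+\kappa_mh_i\le\overline g_i+(1-p_0)\tau_m+\kappa_{m+1}h_i.$$
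Since also $(Pg^*)_i\le1$, we obtain $g_i^*=\max\{w_i,(Pg^*)_i\}\le u_i+\kappa_{m+1}h_i$. This proves (A12) for $m+1$.

At the end of the phase, (A12) carries over to the next phase, because $u=w$ on $C_k$. This completes the induction. For a completed phase, (A13) with $m=M$ gives
$$\varrho^*\le\lambda g^M+1/T+(2+kM)\lambda h.\tag{A14}$$

*Step 3: the certified products suffice.* Suppose that phase $k$ is completed, and write $C:=C_k$. On $C$ we have $w=g^M$, and $B_0\subseteq C$. Hence
$$r(C)=\lambda H_Cg^M=\lambda g^0+\sum_{m<M}\lambda H_C\delta^m.\tag{A15}$$
Define
$$y^m:=H_{B_{m+1}}\big(\mathbf 1_{A_m\cap C}(u-g^m)^+\big).$$
This vector is nonnegative, vanishes on $B_{m+1}\setminus C$, and satisfies $y^m=Py^m$ outside $B_{m+1}$. Thus $y^m\le Py^m$ outside $C$, and (H2) gives $H_Cy^m\ge y^m$.

The difference $\delta^m-y^m$ is $H_{B_{m+1}}$ applied to a vector supported on $A_m$. By (A8) and (A9), the entries of that vector lie in $[-h_i,0]$ on $A_m\cap C$, and in $[-h_i,\,2\omega_i/p_0+h_i]$ on $A_m\setminus C$. By (H2), (H3) and (A7),
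$$\delta^m-y^m\ge-h,\qquad\lambda(\delta^m-y^m)\le2\varepsilon_k/p_0+\lambda h.$$
It follows that
$$\lambda H_C\delta^m\ge\lambda H_Cy^m-\lambda h\ge\lambda y^m-\lambda h\ge\lambda\delta^m-2\varepsilon_k/p_0-2\lambda h.$$
Inserting this into (A15) and using (A14), we get
$$\varrho^*-r(C_k)\le2M\varepsilon_k/p_0+1/T+5kM\,\lambda h.\tag{A16}$$
This also holds for $k=0$, since $\varrho^*\le1$.

*Step 4: the offered assortments.* An assortment offered in stage $s$ of round $m$ has the form $S=B_m\cup A$ with $A\subseteq U$. Let $x_i:=\mathbb P(Y(S)=i)$. Since $H_Sg^m=g^m$,
$$r(S)=\lambda g^m-\sum_{i\in B_m}x_i(u_i-w_i)+\sum_{i\in A}x_i(w_i-g_i^m).$$
We bound the three terms in turn.

- By (A10), $\lambda g^m\ge r(C_{k-1})-M\lambda h$.
- We have $u=w$ on $B_0$. Applying (A8), (H3) and (A7) to each earlier round shows that the first sum is at most $M\varepsilon_k$.
- The second sum is at least $-\varepsilon_{s-1}-\lambda h$. For $s=1$ this is trivial. For $s\ge2$, each $i\in A$ survived stage $s-1$. With the intervals of that stage, (3) gives $w_i-g_i^m\ge-(\overline g_i-\underline g_i)-h_i$. Now apply (H3), (2) and (H2).

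Combining these bounds with (A16) for phase $k-1$ yields
$$\varrho^*-r(S)\le2M\varepsilon_{k-1}/p_0+M\varepsilon_k+\varepsilon_{s-1}+1/T+5kM\,\lambda h.$$
Since $s\le k$, the first three terms sum to at most $7M\varepsilon_s/p_0$. □

### Proof of Theorems 1 and 2

Put $\zeta:=0$ in the case of Theorem 1. The schedule of calls is deterministic, and at most $T$ calls are completed. Lemma 2 applies to each of them, conditionally on the past. Hence all completed calls satisfy (2), except with probability $T^{-2}$.

Let $\mathcal F$ be the set of products for which some completed call returned an interval at distance more than $\zeta$ from its target $(H_Bu)_i$. By Lemma 2, $\mathbb P(i\in\mathcal F)\le T^{-2}$ for every $i$. Holding $\mathcal F$ fixed, define
$$h_i:=\zeta+\mathbb P(X_k\in\mathcal F\text{ for some }k\ge0\mid X_0=i).$$
Then $Ph\le h$. Condition (3) holds, because $h\ge\zeta$ everywhere and $h\ge1$ on $\mathcal F$. By (H3),
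$$\mathbb E[\lambda h]\le\zeta+\sum_ib_i^\emptyset\,\mathbb P(i\in\mathcal F)\le\zeta+\frac1{p_0T^2}.$$

Let $s(t)$ be the stage of period $t$, and let $\bar k\le1+\log_2T$ be the last phase started. We claim that
$$\sum_{t=1}^T\varepsilon_{s(t)}\le16\sqrt{MQT}.$$
If $\bar k=1$, then $T\le8MQ$ and the sum equals $T/2$, so the claim holds. If $\bar k\ge2$, then phase $\bar k-1$ was completed, so $MQ4^{\bar k-1}\le T$. In that case
$$\sum_{t=1}^T\varepsilon_{s(t)}\le\sum_{k\le\bar k}M\sum_{s\le k}2Q\,2^s\le8MQ\,2^{\bar k}\le16\sqrt{MQT}.$$

We apply Lemma 3 when (2) holds for all completed calls, and bound the regret by $T$ otherwise. This gives
$$\Delta_\pi(T,\lambda,P)\le\frac{112M^{3/2}\sqrt{QT}}{p_0}+2+5\bar kM\Big(\zeta T+\frac1{p_0T}\Big).$$
Finally, $M=O(p_0^{-1}\log T)$ and $\sqrt Q=O(p_0^{-1}d(\log T)^3)$. Both theorems follow. □

## APPENDIX B: PROOFS OF THE RESULTS IN SECTION 3.3

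### Proof of Lemma 4

Take $\gamma:=\min\{\delta,n/(4\sqrt T)\}$, $\lambda_\ell=\lambda_0=1/4$ and $\lambda_{j_k}=1/(2n)$. Consider the matrix with signs $\alpha$. Adding $\ell$ to an assortment never lowers its revenue, and for $S\ni\ell$,
$$r(S)=\frac{w_\ell}4+\frac1{2n}\sum_{k=1}^n\big(w_{j_k}+w_\ell\gamma\alpha_k\mathbf 1\{j_k\notin S\}\big).$$
Say that $S$ *errs* at $k$ if either $\alpha_k=1$ and $j_k\in S$, or $\alpha_k=-1$ and $j_k\notin S$. For every $S$, the loss $\varrho^*-r(S)$ is at least $w_\ell\gamma/(2n)$ times the number of errors.

Now change the sign of $\alpha_k$. If $\ell\notin S$, the distribution of the choice does not change. If $\ell\in S$, a mass of at most $\gamma/n$ moves between the outcomes $\ell$ and $0$, each of which has probability at least $1/4$. The Kullback–Leibler divergence in one period is at most the chi-squared divergence, and hence at most $8\gamma^2/n^2$.

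By the chain rule and Pinsker's inequality, the two laws of the history are within $2\gamma\sqrt T/n\le1/2$ in total variation. The probability that $S_t$ errs at $k$, averaged over uniform $\alpha$, is therefore at least $1/4$. Summing over $k$ and $t$ shows that the average regret is at least $w_\ell\gamma T/8$. □

### Proof of Theorem 3

We apply Lemma 4 with $\ell=N$. The columns constructed below have entries in $[0,1/2]$, so Assumption 1 holds.

(a) In a basis matrix of $\mathcal L$, choose $d$ rows $j_1,\dots,j_d$ with the largest absolute determinant. If $d=1$, then all rows are equal and we choose $j_1=1$. By Cramer's rule, $\mathcal L$ has a basis $\psi^1,\dots,\psi^d$ with entries in $[-1,1]$ and $\psi^k_{j_{k'}}=\mathbf 1\{k=k'\}$.

If $N$ is among the chosen rows, discard it and renumber. This leaves $n\ge d/2$ rows. Take column $N$ of $P$ to be
$$\tfrac14\mathbf 1+\gamma\sum_{k\le n}\alpha_k\psi^k\in\mathcal L.$$
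Its entries lie in $[0,1/2]$ when $\gamma\le\delta:=1/(4d)$. For a category space, the $\psi^k$ are the category indicators, so $\delta:=1/4$ suffices. Lemma 4 gives both bounds.

(b) Write $\mathcal R:=\mathcal R_D(T)$ and $\zeta:=\mathcal R/(2T)$. Since $\mathcal R\le\sqrt T+T$, we have $\zeta\le1$. The definition of $\mathcal R$ gives $d(\zeta)\sqrt T\ge\mathcal R/2$.

A maximal set of products with pairwise distances greater than $\zeta/2$ has at least $d(\zeta)$ elements, because the closed balls of radius $\zeta/2$ around them cover $[N]$. Discard product $N$ from this set, and use $\{1\}$ if nothing remains. We obtain products $j_1,\dots,j_n$ with $n\ge d(\zeta)/2$.

For $\gamma\le\delta:=\zeta/4$, put
$$P_{iN}:=\tfrac14+\sum_{k\le n}\alpha_k\big(\gamma-D(i,j_k)\big)^+.$$
The summands have disjoint supports, and each is 1-Lipschitz. If $i$ and $i'$ lie in the supports of different summands $k$ and $k'$, then
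$$|P_{iN}-P_{i'N}|\le2\gamma-D(i,j_k)-D(i',j_{k'})\le D(i,i'),$$
because $2\gamma\le D(j_k,j_{k'})$. Since $\mathrm{TV}(i,i')=|P_{iN}-P_{i'N}|$, Assumption 3 holds. Lemma 4 now gives
$$\Delta_\pi(T,\mathcal P_D)\ge\frac18\min\Big\{\frac{\zeta T}4,\ \frac{d(\zeta)\sqrt T}8\Big\}\ge\frac{\mathcal R}{128}.\qquad\square$$
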